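\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bom}{\boldsymbol\omega}

\begin{document}
\title{Rateless Key Generation over Non-Degraded Sessions: The Region of Neutral Key Profiles and the Price of Not Knowing the Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the channel states are published afterwards, a rateless transmitter that knows neither channel can reach the accumulated secrecy capacity of a degraded Gaussian wiretap session. We ask what it can guarantee on \emph{every} session, including those in which the eavesdropper (Eve) is sometimes stronger than the legitimate receiver (Bob). Sessions consist of many rounds with arbitrary SNRs up to $\Gamma$. The stream is fixed in advance under a per-round energy constraint, Bob may stop by any rule based on his observations, and public discussion has vanishing rate. A \emph{profile} promises a key whose length is the sum, over the rounds, of a function of the two SNRs. First, for long rounds we achieve an explicit family of profiles indexed by two ordered mean-square-error curves. Second, whatever the round length, every achievable profile that is \emph{neutral}, meaning that it deducts nothing for rounds with equal SNRs, lies below a member of this family. It follows that layered broadcasting is optimal among nonnegative profiles, and that no positive fraction of the capacity with channel knowledge can be guaranteed. Finally, without assuming neutrality, the least worst-case loss relative to that capacity is $\frac12\mathsf W(\ln(1+\Gamma))-o(1)$ nats per real dimension as $\Gamma\to\infty$, where $\mathsf W$ is the Lambert function.
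\end{abstract}

\begin{IEEEkeywords}
Rateless codes, secret-key agreement, non-degraded wiretap channels, individual sequences, block fading, I-MMSE, minimax regret.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{rateless} transmitter (Alice) can promise a key length for each realization of the fading, with no statistical model of it. Let $b_r$ and $e_r$ be the SNRs of the legitimate receiver (Bob) and the eavesdropper (Eve) in round $r$, and let $C(s)=\frac12\ln(1+s)$. Khodaiemehr, Bagheri and Feng~\cite{KBF} obtain a key proportional to $\sum_r(C(b_r)-C(e_r))$. They prove it optimal when $e_r\le b_r$ in all rounds and stopping is state-based, and leave non-degraded sessions and decoding-based stopping open. In their sum, as in secure hybrid ARQ~\cite{TLSP2009}, a round that favours Eve destroys key earned in other rounds. A transmitter that knew the states in advance would collect $\sum_r[C(b_r)-C(e_r)]^+$~\cite{LPS2008,GLE2008}. The layered scheme of~\cite{TLSP2011} loses nothing in Eve's rounds and needs no channel knowledge, but it earns less in Bob's; it was optimized over power allocations within the layered class. Which compromises between these schemes are possible? And how close to the informed transmitter can a single stream come on all sessions?

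We treat both questions for individual state sequences, in the spirit of the rate functions of~\cite{LF2011}. Throughout, sessions have many rounds, the stream is fixed in advance with bounded energy per round, the stopping rule uses only what Bob observes, and discussion has vanishing rate. We prove:
\begin{enumerate}[leftmargin=*]
\item the achievability, with long rounds, of a family of additive guarantees indexed by two curves, which contains those of~\cite{KBF} and~\cite{TLSP2011} (Theorem~\ref{thm:ach});
\item a bound on the key that covers decoding-based stopping and non-degraded rounds (Proposition~\ref{prop:bound});
\item that this family dominates every achievable additive guarantee that deducts nothing for rounds with equal SNRs (Theorem~\ref{thm:region} and Corollary~\ref{cor:rigid});
\item the least worst-case loss relative to the informed transmitter, up to a term that vanishes as the maximal SNR grows (Theorem~\ref{thm:regret}).
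\end{enumerate}

\section{System Model}\label{sec:model}
\emph{Channels.} Information is measured in nats, and $\vee,\wedge$ denote maximum and minimum. Fix $\Gamma>0$. In round $r$ Alice sends $X_r\in\mathbb R^L$ with $\|X_r\|^2\le L$, and Bob and Eve receive
\[
Y_r=\sqrt{b_r}\,X_r+N_r,\qquad Z_r=\sqrt{e_r}\,X_r+N_r',
\]
with independent standard Gaussian noises. The states $(b_r,e_r)\in[0,\Gamma]^2$ form an arbitrary deterministic sequence. The stream $(X_r)$ is a function of Alice's private randomness $U$ and of independent public randomness $\mathsf Q$. All maps are Borel.

\emph{Stopping and discussion.} The session ends after $\tau$ rounds, where $\tau$ is any almost surely finite stopping time of $(\mathsf Q,(b_r,Y_r)_{r\ge1})$. An acknowledgement on decoding success is one example. Then $\tau$ and $(b_r,e_r)_{r\le\tau}$ are published, and Alice and Bob may hold an interactive public discussion with transcript $T$. Alice's messages and her key $K$ are functions of $U$ and the public data. Bob's messages and his key $\hat K$ are functions of $(Y_r)_{r\le\tau}$ and the public data.

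\emph{Eve and the secrecy metric.} Eve is passive. Her view $\mathbf V_{\mathrm E}$ consists of $(Z_r)_{r\le\tau}$ and all public data, which determine the key length. Let $d_{\mathrm{TV}}$ be the total variation distance between the law of $(K,\hat K,\mathbf V_{\mathrm E})$ and the ideal law, under which $\mathbf V_{\mathrm E}$ has the same distribution and $K=\hat K$ is uniform given $\mathbf V_{\mathrm E}$.

\begin{definition}[Key profile]\label{def:profile}
A bounded Borel function $\psi$ on $[0,\Gamma]^2$ is an \emph{achievable profile} if for every $\varepsilon>0$ there are a round length $L$ and one scheme such that, for every state sequence, $\tau\ge1/\varepsilon$, the transcript has $\lfloor\varepsilon L\tau\rfloor$ bits, $d_{\mathrm{TV}}\le\varepsilon$, and the key has $\lceil k/\ln2\rceil$ bits, where
\[
k=L\Big[\sum_{r\le\tau}\psi(b_r,e_r)-\varepsilon\tau\Big]^+ .
\]
A profile is \emph{neutral} if $\psi(s,s)\ge0$ for all $s$.
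\end{definition}

Keys can be truncated, so achievability is preserved by lowering $\psi$ and by uniform limits. Any profile under which degraded rounds never shorten the key is neutral.

\emph{MMSE curves.} The results are expressed through the minimum mean-square error (MMSE) of a round.

\begin{definition}[Curve]
A \emph{curve} is a function $m:[0,\infty)\to[0,1]$ such that
\begin{equation}\label{eq:curve}
m(t)\le\frac{m(s)}{1+(t-s)m(s)}\qquad\text{for all }s\le t.
\end{equation}
\end{definition}

Equivalently, $m(s)=d_m(s)/(1+s\,d_m(s))$ for a nonincreasing $d_m$ with values in $[0,1]$. A curve is nonincreasing and at most $1/(1+s)$. A shift $m(\cdot+\delta)$, $\delta\ge0$, is a curve. So is an average of curves, because the right-hand side of~\eqref{eq:curve} is concave in $m(s)$.

Let $\|X\|^2\le L$, and let $Lm(s)$ be the MMSE of $X\in\mathbb R^L$ given $\sqrt sX+N$ and side information $A$, with $N$ independent of $(X,A)$. We use two known facts. The first is the I-MMSE relation $\frac d{ds}I(X;\sqrt sX+N|A)=\frac L2m(s)$~\cite{GSV2005}. The second is that $-Lm'$ is the expected trace of the squared posterior covariance~\cite[Lemma~3]{BPPS}. Hence $m'\le-m^2$, and $m$ is a curve.

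\section{Key Profiles from Two Curves}\label{sec:ach}
For curves $v\le m$ define
\begin{equation}\label{eq:psi}
2\psi_{m,v}(b,e)=
\begin{cases}
\displaystyle\int_e^b m+\ln\big(1-(b-e)v(b)\big),&e\le b,\\[6pt]
\displaystyle-\int_b^e(m-v),&e>b.
\end{cases}
\end{equation}
In the code below, $m$ is the MMSE of a round on its own, and $v$ is its MMSE once a word shared by all rounds has been decoded.

\begin{theorem}[Achievability]\label{thm:ach}
For all curves $v\le m$, the profile $\psi_{m,v}$ is achievable. The schemes use long rounds, no discussion, and a bounded stopping time that depends only on Bob's SNRs.
\end{theorem}

\begin{IEEEproof}
Replacing $v$ by $(1-\eta)v$ lowers the profile by at most $\eta C(\Gamma)$. We may therefore assume $v\le(1-\eta)m$ for some $\eta\in(0,1)$. With $J(b)=\frac12\int_0^b(m-v)$ this gives
\begin{equation}\label{eq:cap}
\psi_{m,v}(b,e)\le\tfrac12\textstyle\int_0^bm\le J(b)/\eta .
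\end{equation}
Fix $\varepsilon$ and put $\zeta=\eta\varepsilon/8$.

\emph{Layers.} Let $q_i=(M-i)/(M+1)$ for $0\le i\le M$. For $i\ge1$ let
\[
a_i=\Gamma\wedge\inf\{s:d_v(s)\le q_i\},\quad
\rho_i(s)=\tfrac12\ln\frac{1+sq_{i-1}}{1+sq_i},
\]
and define $c_i$ like $a_i$ with $d_m$ in place of $d_v$. Both sequences are nondecreasing, and $a_i\le c_i$. Put $l(s)=\#\{i:a_i\le s\}$. Let $\tilde v$ be the curve with $d_{\tilde v}(s)=q_{l(s)}$, and define $\tilde m$ in the same way from $(c_i)$. On $[0,\Gamma]$ we have $\tilde v\le v+1/M$, and away from the thresholds $\tilde v,\tilde m$ are within $1/M$ of $v,m$. Thus $\psi_{\tilde m,\tilde v}\ge\psi_{m,v}-O(1/M)$ uniformly.

\emph{Inner code.} Take independent uniform binary strings $A_i$ and $V_i$ of $\ell\rho_i(a_i)$ and $\ell(\rho_i(c_i)-\rho_i(a_i))$ nats, rounded to whole bits, and let $V=(V_1,\dots,V_M)$. A block of $\ell$ symbols is $\sum_i\mathbf c_i(V_i,A_i)$, where the codewords of layer $i$ are public, independent and $\mathcal N(0,(q_{i-1}-q_i)\mathbf I_\ell)$. Let $O_s$ be the output at SNR $s$ together with the codebooks.

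Consider a superposition of the layers $i>l$ with rates $\rho_i(t_i)$, where $t_i$ is nondecreasing. As $\ell\to\infty$, its mutual information per symbol at SNR $s$ tends to $\sum_{i>l}\rho_i(s\wedge t_i)$ (cf.~\cite{MGS2010}). For the upper bound, the layers with $t_i\le s$ contribute at most their rates, and the others at most the capacity for their total power, which is the sum of their $\rho_i(s)$. For the lower bound, use the chain rule and hide the later codebooks in the $i$-th term. The later layers become Gaussian noise, leaving a channel of capacity $\rho_i(s)$. The coding theorem applies once the index bits in excess of this capacity are revealed. The convergence is uniform on $[0,\Gamma]$ because the functions are monotone and the limit is continuous.

Apply this with $t_i=c_i$, and again, given $(V,A_1,\dots,A_l)$, with $t_i=a_i$. Writing $A^l=(A_1,\dots,A_l)$, we find that $I(V,A^l;O_s)/\ell$ tends to
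\[
I_l(s)=\sum_{i}\rho_i(s\wedge c_i)-\sum_{i>l}\rho_i(s\wedge a_i).
\]
The first sum is $\frac12\int_0^s\tilde m$, and for $l=0$ the second is $\frac12\int_0^s\tilde v$. For $l=l(b)$ the second sum equals $\frac12\ln(1+sq_l)$ when $s\le b$ and has derivative $\tilde v(s)/2$ when $s>b$. Hence $I_l(b)-I_l(e)=\psi_{\tilde m,\tilde v}(b,e)$ and $I_l(b)=I_0(b)+\sum_{i\le l}\rho_i(a_i)$. Also $I_i(a_i)-I_{i-1}(a_i)=\rho_i(a_i)$. Choosing $M$ and then $\ell$ large, and putting $J_\ell(b)=I(V;O_b)/\ell$, we obtain for all $b,e,i$
\begin{gather}
J_\ell(b)\ge J(b)-\zeta,\quad H(A_i|V,A^{i-1},O_{a_i})\le\zeta\ell/M,\label{eq:in1}\\
H(V,A^{l(b)}|O_e)-H(V|O_b)\ge\ell\big(\psi_{m,v}(b,e)-\zeta\big).\label{eq:in2}
\end{gather}

\emph{Outer code.} A round consists of $L/\ell$ blocks with independent codebooks. Concatenate the strings $V$ of all blocks and rounds. The first $\chi L$ nats of this stream are a private uniform word. Every later bit is a public random parity of that word plus a public dither bit. Similarly, concatenate the strings $A_i$ within round $r$ into $\mathbf A_{r,i}$. Its last $2\zeta L/M$ nats (all of it, if it is shorter) are dithered random parities of its other bits, which are fresh and private. Lengths are rounded up to whole bits.

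All strings are then exactly independent and uniform, independently of the parity matrices, and the dithers are $2$-universal hashes of them. This is the public dither of~\cite{KBF} read as random binning~\cite{YAG2014}. Bob stops at the first $n$ with $\sum_{r\le n}J_\ell(b_r)\ge\chi+1$, or at a cap $\bar n$. We fix $\chi$ and $\bar n$ and let $L\to\infty$. Alice replaces a round of energy above $L$ by zero. Since $q_0<1$, this has vanishing probability and can be ignored.

We use the following consequences of~\cite{RW2005}. Let $\mathbf A$ consist of $O(L)$ letters from a fixed finite alphabet, with side information $\mathbf O$, the letter pairs being independent. Then $\mathbf A$ can be recovered from $\mathbf O$ and a $2$-universal hash longer than $H(\mathbf A|\mathbf O)$ by a positive multiple of $L$. A hash with an independent seed that is shorter than $H(\mathbf A|\mathbf O)-t$ by a positive multiple of $L$ is nearly uniform given $\mathbf O$, the seed and any $t$ further nats. By Chebyshev's inequality both errors vanish uniformly over the laws of the letters.

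Suppose the threshold is reached, and let $\mathbf V$ be the stream up to $\tau$. Its dither has $H(\mathbf V)-\chi L$ nats up to rounding. By the choice of $\tau$ and $J_\ell\le C(\Gamma)$, this exceeds $H(\mathbf V|\mathbf Y)$, with the codebooks included in $\mathbf Y$, by between $L$ and $L(1+C(\Gamma))$. So Bob recovers $\mathbf V$. By~\eqref{eq:in1} he then recovers $\mathbf A_{r,i}$ for $i=1,\dots,l(b_r)$ in turn.

The dithers of the first $\tau$ rounds have at most $H(\mathbf V|\mathbf Y)+L(1+C(\Gamma)+3\zeta\tau)$ nats in total, and later dithers are independent of the session. By~\eqref{eq:in2}, hashing the decoded strings gives a secret key of
\[
L\Big(\sum_{r\le\tau}\psi_{m,v}(b_r,e_r)-4\zeta\tau-C(\Gamma)-2\Big)
\]
nats whenever this is positive. Since $\tau\ge\chi/C(\Gamma)$, Definition~\ref{def:profile} is met for large $\chi$. If the threshold is not reached, \eqref{eq:cap} and~\eqref{eq:in1} give $\sum_{r\le\bar n}\psi_{m,v}(b_r,e_r)\le(\chi+1+\zeta\bar n)/\eta\le\varepsilon\bar n$ for large $\bar n$, and the required key is empty.
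\end{IEEEproof}

The choice $m=1/(1+s)$, $v=0$ gives the profile $C(b)-C(e)$ of~\cite{KBF}. The choice $m=v$ gives, after an integration by parts, the reward of~\cite[Thm.~1]{TLSP2011} per real dimension, with interference function $d_v$. Fresh randomness in each round was used to limit leakage in~\cite{GLE2008}, where Alice knows Bob's SNR.

A simple intermediate choice is $m=1/(1+s)$ and $v=(1-\kappa)m$ with $0<\kappa\le1$. It gives
\begin{equation}\label{eq:kappa}
\psi_\kappa(b,e)=
\begin{cases}
\frac12\ln\big(1+\kappa\frac{b-e}{1+e}\big),&e\le b,\\
-\kappa\,\big(C(e)-C(b)\big),&e>b.
\end{cases}
\end{equation}
Eve's rounds cost a fraction $\kappa$ of what they cost in~\cite{KBF}, while each of Bob's rounds loses at most $\frac12\ln\frac1\kappa$.

\section{A Key Bound for Any Stopping Rule of Bob}\label{sec:bound}
We test a scheme on random sessions. Let $\omega_1,\omega_2,\dots$ be i.i.d.\ \emph{marks} in a Euclidean space. A \emph{level} is a function $S$ of one mark with values in $[0,\Gamma+1]$. It assigns the SNR $S_r=S(\omega_r)$ to round $r$. We write $\succeq$ for stochastic domination of levels or of their laws.

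Let $\mathbf X=(X_1,\dots,X_n)$ have a law $P_{\mathbf X}$ with $\|X_r\|^2\le L$. Let $\mathbf Y_{\mathbf s}$ be its output at the SNRs $\mathbf s=(s_1,\dots,s_n)$, with fresh noise. For a law $\mu$ on $[0,\Gamma+1]$ put
\begin{align*}
\Phi(\mu)&=\frac1{nL}\int I(\mathbf X;\mathbf Y_{\mathbf s})\,\mu^{n}(d\mathbf s),\\
m_\mu(s)&=\frac1{nL}\sum_{r}\int\mathrm{mmse}(X_r|\mathbf Y_{\mathbf s})\big|_{s_r=s}\ \mu^{n-1}(d\mathbf s_{-r}).
\end{align*}
For a level $S$, $\Phi(S)$ denotes $\Phi$ of its law. Each $m_\mu$ is a curve, and $\mu\succeq\mu'$ implies $m_\mu\le m_{\mu'}$. Let $\mu_t$ be the mixture of the laws of two levels $S,S'$ with weights $1-t,t$. Differentiating $\Phi(\mu_t)$ and using the I-MMSE relation gives
\begin{equation}\label{eq:area}
\Phi(S')-\Phi(S)=\tfrac12\,\Ex\!\int_{S}^{S'}\!\bar m(s)\,ds,\quad \bar m=\int_0^1m_{\mu_t}dt,
\end{equation}
where the integral is signed. This is a form of the generalized area theorem~\cite{MMRU2009}.

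\begin{proposition}[Key bound]\label{prop:bound}
Let $\psi$ be achievable. Let $B,E_1,\dots,E_p$ be levels with values in $[0,\Gamma]$, and let $\delta,\zeta\in(0,1]$. There are $n$, $L$ and one law $P_{\mathbf X}$ such that
\begin{align}
\Ex\,\psi(B,E_i)\le{}&\Phi(S\vee E_i)-\Phi(E_i)+\Phi(S\vee B)-\Phi(S)\notag\\
&+\tfrac12\Ex\ln\!\big(1-(B-S)^+m_\mu(B+\delta)\big)+\zeta\label{eq:bound}
\end{align}
for every $i\le p$, every level $S$, and every law $\mu\succeq(S\vee B)+\delta\mathbf 1\{S<B\}$ on $[0,\Gamma+1]$.
\end{proposition}

\begin{IEEEproof}
Take a scheme from Definition~\ref{def:profile} with small $\varepsilon$. Below, $o(1)$ denotes a term that vanishes with $\varepsilon$ at a rate depending only on $p,\delta,\Gamma$ and $\sup|\psi|$, and $o(nL)$ means $nL\cdot o(1)$.

\emph{Step 1: fixing the stopping time.} Run the scheme with $b_r=B(\omega_r)$. Neither the stream nor $\tau$ depends on Eve's states. We can therefore attach $p$ eavesdroppers, with levels $E_i$, to the same session, and carry out the discussion and key extraction separately for each. This yields $T_i,K_i,\hat K_i$. The guarantee holds for every state sequence, so each of the $p$ distances is at most $\varepsilon$ even when Eve is given the marks up to $\tau$.

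The pairs $(\mathsf q,n)$ with $\Pr\{\tau=n|\mathsf Q=\mathsf q\}<n^{-2}$ have total probability at most $\sum_{n\ge1/\varepsilon}n^{-2}<\frac12$. By Markov's inequality there is thus a pair with $n\ge1/\varepsilon$ and $\Pr\{\tau=n|\mathsf Q=\mathsf q\}\ge n^{-2}$, given which the $p$ distances sum to at most $2p\varepsilon$. We condition on this pair for the rest of the proof, as in the change-of-measure method of~\cite{TW2020}. Expectations of levels without a round index still refer to the original law of a mark.

Let $\bom$, $\mathbf N$ and $\mathbf Y$ be the marks, Bob's noise and his output in the $n$ rounds, and let $P_{\mathbf X}$ be the conditional law of the input. The divergence of the law of $(U,\bom,\mathbf N)$ from its original product law is at most $2\ln n$. Eve's noises remain independent of these variables.

Suppose $f(\mathbf x,\bom)$ changes by at most $c$ when one mark changes. The bounded-differences inequality and the variational formula for divergence~\cite{BLM2013} show that
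\begin{equation}\label{eq:conc}
|\Ex f(\mathbf X,\bom)-\Ex f(\mathbf X,\bom')|\le c\sqrt{n\ln n},
\end{equation}
where $\bom'$ consists of i.i.d.\ marks independent of $\mathbf X$.

Let $W=(T_i,\hat K_i)_{i\le p}$. For a level $S$ let $\mathbf Y_S$ be the output at SNRs $(S_r)$ with fresh noise, and put
\begin{gather*}
F(S)=\tfrac1{nL}I(\mathbf X;\mathbf Y_S|\bom),\quad F_W(S)=\tfrac1{nL}I(\mathbf X;\mathbf Y_S|W,\bom),\\
R(S)=\tfrac1{nL}H(W|\mathbf Y_S,\bom).
\end{gather*}
Since $W$ and $\mathbf Y_S$ are independent given $(\mathbf X,\bom)$,
\begin{equation}\label{eq:R}
R(S)=\tfrac1{nL}H(W|\bom)-F(S)+F_W(S).
\end{equation}
Raising $S$ lowers $R$ and raises $F_W$. A law at distance $d$ from uniform on $M$ points has entropy at least $(1-d)\ln M-\ln2$, and the keys have $O(nL)$ nats. Applying this to $\hat K_i$ given Eve's view, and~\eqref{eq:conc} to the sum of $\psi$ over the rounds, gives
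\begin{equation}\label{eq:sec}
\Ex\,\psi(B,E_i)\le R(E_i)+o(1).
\end{equation}

\emph{Step 2: $F(S)=\Phi(S)+o(1)$ for every level.} Let $\phi(\mathbf x,\mathbf s)=D(P_{\mathbf Y_{\mathbf s}|\mathbf X=\mathbf x}\|P_{\mathbf Y_{\mathbf s}})$, where $P_{\mathbf Y_{\mathbf s}}$ is induced by $P_{\mathbf X}$. Apply the chain rule with round $r$ last. Only the last term depends on $s_r$, and by convexity it lies between $0$ and $\frac{s_r}2\max\|x_r-x_r'\|^2\le2(\Gamma+1)L$. So~\eqref{eq:conc} gives $\Ex\,\phi(\mathbf X,(S_r))=nL\Phi(S)+o(nL)$. The difference $\Ex\,\phi(\mathbf X,(S_r))-nLF(S)$ is the mean divergence between the outputs induced by $P_{\mathbf X|\bom}$ and by $P_{\mathbf X}$. By data processing it lies between $0$ and $I(\mathbf X;\bom)\le2\ln n$.

\emph{Step 3: $R(B)=o(1)$.} Bob knows $W$, but $W$ and the conditioning depend on his actual noise. We must show that a fresh output nearly determines $W$ too. We use the smoothing method of~\cite{LHV}.

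Each $K_i$ is a function of $(U,\bom,T_i)$, so Fano's inequality gives $H(W|U,\bom)=o(nL)$. With $\gamma$ the standard Gaussian measure on $\mathbb R^{nL}$, it follows that
\[
D_0:=\Ex\,D(P_{\mathbf N|U\bom W}\|\gamma)\le2\ln n+H(W|U,\bom)=o(nL).
\]
For a value $\mathsf w$ of $W$, let $\mathcal D_{\mathsf w}$ be the set of outputs from which Bob's key maps, given $\bom$ and the transcripts in $\mathsf w$, produce the keys in $\mathsf w$. An output lies in at most $\exp(p\varepsilon nL)$ of these sets. Let $\mathbf X_B=(\sqrt{B_r}X_r)_r$. Since $\mathbf N\in\mathcal D_W-\mathbf X_B$, we have $-\Ex\ln\gamma(\mathcal D_W-\mathbf X_B)\le D_0$.

Borell's reverse hypercontractive inequality~\cite{Borell1982} implies that, for independent $\mathbf G,\mathbf G'\sim\gamma$, $0<\varrho<1$ and every Borel set $\mathcal A$,
\[
\Ex\ln\Pr\{\varrho\mathbf G+\sqrt{1-\varrho^2}\,\mathbf G'\in\mathcal A\,|\,\mathbf G\}\ge\frac{\ln\gamma(\mathcal A)}{1-\varrho^2}.
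\]
Let $\mathbf Y^+=\mathbf X_B/\varrho+\mathbf G$ with fresh $\mathbf G$. The weights
\[
\exp(-p\varepsilon nL)\Pr\{\varrho\mathbf y+\sqrt{1-\varrho^2}\,\mathbf G'\in\mathcal D_{\mathsf w}\}
\]
sum to at most $1$ over $\mathsf w$. Their expected negative logarithm at $(\mathbf y,\mathsf w)=(\mathbf Y^+,W)$ therefore bounds the conditional entropy:
\[
H(W|\mathbf Y^+,\bom)\le p\varepsilon nL+D_0/(1-\varrho^2).
\]
Curves are at most $1/s$, so multiplying all SNRs by $\varrho^{-2}$ adds at most $nL\ln(1/\varrho)$ to the information about $\mathbf X$, and hence about $W$. Thus $R(B)\le p\varepsilon+\ln(1/\varrho)+D_0/(nL(1-\varrho^2))$. Let $\varrho\to1$ slowly as $\varepsilon\to0$.

\emph{Step 4: the undecoded part of the input.} Let $G=S\vee B$. By~\eqref{eq:R} and monotonicity,
\[
R(E_i)\le R(S)+F(S\vee E_i)-F(E_i).
\]
Since $R(G)\le R(B)=o(1)$, \eqref{eq:R} also gives
\[
R(S)=F(G)-F(S)-\big(F_W(G)-F_W(S)\big)+o(1).
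\]
By~\eqref{eq:sec} and Step~2 it remains to prove
\begin{equation}\label{eq:goal}
F_W(G)-F_W(S)\ge\tfrac12\Ex\ln\theta-o(1),
\end{equation}
where $\theta=1/(1-(B-S)^+m_\mu(B+\delta))\in[1,1+\Gamma]$.

For a given $\bom$, let $L\sigma_r$ be the MMSE of $X_r$ from $(\mathbf Y_G,W)$. Raise the SNRs from $S_r$ to $G_r$, one round at a time. When round $r$ is at SNR $s$, the other rounds are at most at $G$. By~\eqref{eq:curve}, its MMSE per symbol is then at least $\sigma_r/(1-(G_r-s)\sigma_r)$. Put $\lambda=\theta(G-S)$. Integrating, and using $-\ln z\ge1+\ln\theta-\theta z$, we get
\begin{align}
F_W(G)-F_W(S)&\ge-\frac1{2n}\sum_r\Ex\ln\big(1-(G_r-S_r)\sigma_r\big)\notag\\
&\ge\frac1{2n}\sum_r\Ex[1+\ln\theta_r-\theta_r+\lambda_r\sigma_r].\label{eq:lin}
\end{align}
Let $\delta'=\delta/(\Gamma(1+\Gamma))$ and $G'=G+\delta'\lambda$. Then $G\le G'\le G+\delta\mathbf 1\{S<B\}$, so $\mu$ dominates both levels. The MMSEs only decrease between $G$ and $G'$, and therefore
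\begin{align*}
\frac{\delta'}{2n}\sum_r\Ex[\lambda_r\sigma_r]&\ge F_W(G')-F_W(G)\\
&=\Phi(G')-\Phi(G)+o(1)\\
&\ge\tfrac{\delta'}2\,\Ex[\lambda\,m_\mu(B+\delta)]-o(1).
\end{align*}
The equality uses~\eqref{eq:R}, $0\le R(G')\le R(G)=o(1)$ and Step~2. The last line uses~\eqref{eq:area}. Finally $\lambda\,m_\mu(B+\delta)=\theta-1$. Substituting in~\eqref{eq:lin} and applying~\eqref{eq:conc} to the other terms gives~\eqref{eq:goal}.
\end{IEEEproof}

The key does not appear on the right-hand side of~\eqref{eq:bound}, and Bob is not assumed to decode any particular message. Once Bob's channel determines $W$, conditioning on $W$ does not change the information gained from a still better channel. This fixes the MMSE given $W$ just above Bob's SNRs, and~\eqref{eq:curve} bounds it below them. MMSE properties of optimal codes for the wiretap channel without fading are studied in~\cite{BSPS}.

\section{The Region of Neutral Profiles}\label{sec:region}
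\begin{theorem}[Converse]\label{thm:region}
A neutral profile $\psi$ is achievable in the sense of Definition~\ref{def:profile} if and only if there are curves $v\le m$ with $\psi\le\psi_{m,v}$ on $[0,\Gamma]^2$.
\end{theorem}

\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:ach}. For necessity we let Eve differ from Bob in a small fraction of the rounds, and choose that fraction so that the MMSE is stable around it.

Let $\nu$ be a law with finite support in $[0,\Gamma]^2$. A mark is $(B,E,\xi)$, with $(B,E)\sim\nu$ and an independent $\xi$ uniform on $[0,1]$. Fix $\eta\in(0,\frac12)$, and put $p=\lceil1/\eta\rceil$ and $\alpha_i=\eta^{2i}$. Let $E_i=E$ if $\xi\le\alpha_i$, and $E_i=B$ otherwise. Apply Proposition~\ref{prop:bound} with $\delta=\eta$ and $\zeta=\eta\alpha_p$.

Let $\pi^t$ be the law of a level that equals $\Gamma+1$ with probability $t$ and is otherwise distributed as $B$. The curves $u_i=m_{\pi^{2\alpha_i}}$ increase with $i$ and take values in $[0,1]$. Hence some $i\le p$ satisfies
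\begin{equation}\label{eq:stable}
\int_0^\Gamma(u_{i+1}-u_i)\le\eta\Gamma.
\end{equation}
Fix this $i$ and put $v=u_i(\cdot+\eta)$. Let $S=\Gamma+1$ if $\alpha_i<\xi\le(1+\eta)\alpha_i$, and $S=E_i$ otherwise, and let $G=S\vee B$. Then $S\ge E_i$, and $\mu=\pi^{2\alpha_i}$ is admissible in~\eqref{eq:bound}. By neutrality,
\begin{align}
\alpha_i\Ex\,\psi(B,E)\le{}&\big(\Phi(G)-\Phi(B)\big)+\big(\Phi(B)-\Phi(E_i)\big)\notag\\
&+\tfrac{\alpha_i}2\Ex\ln\big(1-(B-E)^+v(B)\big)+\zeta.\label{eq:three}
\end{align}

Every mixture of the laws of $B$ and $E_i$ is dominated by $\mu$. So~\eqref{eq:area} provides a curve $m\ge u_i\ge v$ with
\[
\Phi(B)-\Phi(E_i)=\frac{\alpha_i}2\,\Ex\int_E^Bm .
\]
Next, $G\succeq\pi^{\eta\alpha_i}$. The mixture of the laws of $B$ and $G$ with weight $t$ on $G$ thus dominates $\pi^{t\eta\alpha_i}$, which dominates $\pi^{2\alpha_{i+1}}$ for $t\ge2\eta$. For this pair, \eqref{eq:area} therefore holds with $\bar m\le u_{i+1}+2\eta$. The marks with $S=\Gamma+1$ contribute at most $\frac12\eta\alpha_i(\Gamma+1)$. With~\eqref{eq:stable} and $\int_0^\Gamma(u_i-v)\le\eta$ we obtain
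\[
\Phi(G)-\Phi(B)\le\frac{\alpha_i}2\Big(\Ex\int_B^{B\vee E}v+\eta(4\Gamma+2)\Big).
\]
Inserting both in~\eqref{eq:three} and dividing by $\alpha_i$ gives $\Ex_\nu\psi\le\Ex_\nu\psi_{m,v}+\eta(2\Gamma+2)$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:support}
\sup_{v\le m}\Ex_\nu[\psi_{m,v}-\psi]\ge0\qquad\text{for every such }\nu.
\end{equation}

By~\eqref{eq:curve}, the pairs of curves $v\le m$ form a convex set that is compact under pointwise convergence. For fixed $(b,e)$, the value $\psi_{m,v}(b,e)$ is concave in $(m,v)$. It is also continuous, because Riemann sums converge uniformly over monotone functions with values in $[0,1]$, and the argument of the logarithm is at least $1/(1+\Gamma)$. Let $\mathcal P\subset[0,\Gamma]^2$ be finite. Sion's minimax theorem~\cite{Sion1958}, applied to~\eqref{eq:support} over the laws on $\mathcal P$, gives one pair with $\psi_{m,v}\ge\psi$ on $\mathcal P$. The closed sets $\{(m,v):\psi_{m,v}(b,e)\ge\psi(b,e)\}$ therefore have the finite intersection property, and some pair lies in all of them.
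\end{IEEEproof}

\begin{corollary}[Extreme cases]\label{cor:rigid}
In the model of Section~\ref{sec:model}:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If an achievable $\psi$ equals $C(b)-C(e)$ for $e\le b$, then $\psi(b,e)\le C(b)-C(e)$ for $e>b$.
\item A profile $\psi\ge0$ is achievable if and only if $\psi\le\psi_{v,v}$ for some curve $v$.
\item For $\alpha,\beta\ge0$, the profile
\[
\alpha[C(b)-C(e)]^+-\beta[C(e)-C(b)]^+
\]
is achievable if and only if $\alpha\le\min\{1,\beta\}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
All these profiles are neutral, so achievability means $\psi\le\psi_{m,v}$ for some pair.

(a) The inequalities $\psi_{m,v}(b,0)\ge C(b)$ force $v=0$ on $(0,\Gamma]$ and $m=1/(1+s)$ almost everywhere on it.

(b) The inequality $\psi_{m,v}(0,\Gamma)\ge0$ forces $m=v$ almost everywhere on $[0,\Gamma]$.

(c) Let $b\in(0,\Gamma)$ be a continuity point of $m$ and $v$. Then $\psi_{m,v}(b,\cdot)$ vanishes at $e=b$ and has derivative $-\frac12(m(b)-v(b))$ there from both sides. Hence $\alpha\le(1+b)(m(b)-v(b))\le\beta$, and the middle term is at most $1$. Conversely, take $m=\alpha/(1+s)$ and $v=0$.
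\end{IEEEproof}

Non-degraded sessions thus have a region of guarantees with no largest element. By~(a), the full deduction for Eve's rounds in~\cite{KBF} is forced on any profile that is optimal on degraded rounds. By~(b), if no round may reduce the key, then coding across rounds and decoding-based stopping add nothing to layered broadcasting. By~(c) with $\beta=0$, no positive fraction of the informed transmitter's key can be guaranteed on all sessions.

\section{What Not Knowing the Channel Costs}\label{sec:regret}
An additive comparison with the informed transmitter remains possible. Let $\Delta^*(\Gamma)$ be the least $\Delta$ for which $[C(b)-C(e)]^+-\Delta$ is achievable. The minimum exists by closure under uniform limits. For $\Delta>0$ this profile is not neutral, so Theorem~\ref{thm:region} does not apply to it, but Proposition~\ref{prop:bound} does.

\begin{theorem}[Minimax loss]\label{thm:regret}
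Let $\Lambda=\ln(1+\Gamma)$, and let $w=\mathsf W(\Lambda)$ be the solution of $w\exp(w)=\Lambda$. In the model of Section~\ref{sec:model}, $0<\Delta^*(\Gamma)\le w/2$ for every $\Gamma$. For all sufficiently large $\Gamma$,
\begin{equation}\label{eq:regret}
\frac w2-\frac1{2w}\le\Delta^*(\Gamma)\le\frac w2 .
\end{equation}
In particular, $\Delta^*(\Gamma)=\frac12\ln\ln\Gamma-\frac12\ln\ln\ln\Gamma+o(1)$ as $\Gamma\to\infty$.
\end{theorem}

\begin{IEEEproof}
Positivity follows from Corollary~\ref{cor:rigid}(c). With $\kappa=\exp(-w)$, the profile~\eqref{eq:kappa} loses at most $\frac12\ln\frac1\kappa=w/2$ when $e\le b$, and at most $\kappa\Lambda/2=w/2$ when $e>b$. This is the upper bound.

For the lower bound let $\Gamma$ be large, and put
\[
\eta=\frac1{1+w},\quad h=2\ln\Lambda,\quad\delta=\Lambda^{-2},\quad\Lambda_0=\Lambda-h.
\]
With probability $\eta$ a mark has $E=\Gamma$ and $S=B=B^+=0$. Otherwise it has $E=0$, and $\ln(1+S)$, $\ln(1+B)$, $\ln(1+B^+)$ equal $\xi$, $\xi+h-\delta$, $\xi+h$, with $\xi$ uniform on $[0,\Lambda_0]$. On the latter marks $B^+\ge B+\delta$, so the law $\mu$ of $B^+$ is admissible in~\eqref{eq:bound}. Apply Proposition~\ref{prop:bound} to $[C(b)-C(e)]^+-\Delta^*$ with $p=1$ and $\zeta=1/\Lambda$.

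Use the variable $x=\ln(1+s)$, and define
\[
j(x)=1-(1+s)m_\mu(s)\in[0,1],\qquad z(x)=j(x)+2\Lambda^{-2}.
\]
On the marks with $E=0$ we have $m_\mu(B+\delta)\ge m_\mu(B^+)$ and $(B-S)/(1+B^+)=\exp(-\delta)-\exp(-h)\ge1-2\Lambda^{-2}$. The argument of the logarithm in~\eqref{eq:bound} is thus at most $z(\xi+h)$.

Let $\Theta(S')=\Ex\,C(S')-\Phi(S')$ for any level $S'$. By~\eqref{eq:area}, $\Theta$ is nondecreasing in the stochastic order, so $\Theta(B)\ge\Theta(S)$. Also $C(S\vee E)=C(S)+C(E)$ and $[C(B)-C(E)]^+=C(B)$. With $a=(1-\eta)/\Lambda_0$, \eqref{eq:bound} gives
\begin{equation}\label{eq:two}
\Delta^*+\zeta\ge\Theta(S\vee E)-\Theta(E)-\frac a2\int_h^\Lambda\ln z(x)\,dx .
\end{equation}

For $0\le x<\Lambda$, the tail probabilities of $E$, $\mu$ and $S\vee E$ are
\[
\eta,\qquad(1-\eta)\Pr\{\xi+h>x\},\qquad\eta+a(\Lambda_0-x)^+ .
\]
Let $\mu_0$ be the law whose tail is the larger of the first two. The third exceeds this tail by at least
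\[
g(x)=a\min\{y,(\Lambda_0-x)^+\},\qquad y=\frac{\eta\Lambda_0-h}{1-\eta},
\]
and $0<y<\Lambda_0-h$ for large $\Gamma$. Every mixture of $\mu_0$ and the law of $S\vee E$ dominates $\mu$, and $\mu_0\succeq E$. Hence~\eqref{eq:area} gives
\[
\Theta(S\vee E)-\Theta(E)\ge\Theta(S\vee E)-\Theta(\mu_0)\ge\frac12\int_0^\Lambda g\,j\,dx .
\]
Insert this in~\eqref{eq:two}. Replacing $j$ by $z$, and dropping the interval $[\Lambda_0,\Lambda]$, on which $\ln z\le1$, costs $O(h/\Lambda)$. On $[h,\Lambda_0)$ use $gz-a\ln z\ge a(1+\ln(g/a))$. Then
\begin{align*}
2\Delta^*&\ge a\int_h^{\Lambda_0}\!\big(1+\ln\min\{y,\Lambda_0-x\}\big)dx-O(h/\Lambda)\\
&=(1-\eta)(1-h/\Lambda_0)(1+\ln y)-ay-O(h/\Lambda).
\end{align*}
Now $ay\le\eta$, $y=\exp(w)(1-O(wh/\Lambda))$ and $(1-\eta)(1+w)=w$. Therefore
\[
2\Delta^*\ge w-\frac1{1+w}-O\Big(\frac{\ln^2\Lambda}\Lambda\Big),
\]
which exceeds $w-1/w$ for large $\Gamma$. The last claim follows from $\mathsf W(\Lambda)=\ln\Lambda-\ln\ln\Lambda+o(1)$.
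\end{IEEEproof}

The function $j$ measures how far the MMSE of a round, given the other rounds, falls below that of a Gaussian input. If $j$ is small, Bob leaves about $\frac12\ln\frac1j$ nats per dimension undecoded. If $j$ is large, a round in which Eve has the maximal SNR costs about $\frac12j\Lambda$. The Lambert function balances the two. The loss is unbounded in $\Gamma$, and the neutral profile~\eqref{eq:kappa} attains it up to a vanishing term.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:loss} evaluates the closed forms; no simulation is involved. The guarantee of~\cite{KBF} is furthest from the informed transmitter when half of the rounds are $(\Gamma,0)$ and half are $(0,\Gamma)$. Its key is then empty, a loss of $C(\Gamma)/2$ per dimension. The second row is the upper bound $w/2$ of Theorem~\ref{thm:regret}, which holds on every session with long rounds. The matching lower bound is asymptotic, so we do not claim that these entries are optimal.

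\begin{table}[t]
\centering
\caption{Worst-case loss (bits/dim) relative to a transmitter that knows the states in advance}\label{tab:loss}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccc}
\hline
maximal SNR $\Gamma$ (dB) & 10 & 20 & 30 & 40 & 60\\
\hline
profile $C(b)-C(e)$ of~\cite{KBF} & 0.86 & 1.66 & 2.49 & 3.32 & 4.98\\
profile~\eqref{eq:kappa}, upper bound & 0.68 & 0.92 & 1.09 & 1.22 & 1.41\\
\hline
$\kappa=\exp(-w)$ & 0.39 & 0.28 & 0.22 & 0.18 & 0.14\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
Consider many-round Gaussian sessions with a stream fixed in advance, bounded energy per round, any stopping rule of Bob and discussion of vanishing rate. The neutral profiles that can be guaranteed on all such sessions are exactly those below the two-curve family~\eqref{eq:psi}. Without neutrality, the least worst-case loss against an informed transmitter is $\frac12\mathsf W(\ln(1+\Gamma))-o(1)$ as $\Gamma\to\infty$. The converses hold for every round length, whereas the codes need long rounds and are random rather than lattice codes. We have not characterized non-neutral profiles, the region for a fixed round length, or streams that adapt to feedback during the session.

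\end{document}
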